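# The Arrow of Time in Nonstationary Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min and Russo bounded regret in a changing environment by the compressibility of the optimal action process, and asked for lower bounds of the same kind. We determine how much compression says about the worst-case regret against a given process. With full feedback, regret equals a rate-distortion integral up to universal constants. With bandit feedback no such formula exists, because regret depends on the direction of time. We construct stationary ergodic processes on $k$ arms, with entropy rate $\bar H$, whose regret is of order $(k\bar H)^{1/2}$. Their time reversals have regret $O((k\bar H)^{3/4})$ in *every* environment. For fixed $k$ this gap is the largest possible. Moreover, for every rate-distortion curve, a process can be as hard as the Min–Russo bound allows while its reversal is as easy as with full feedback.

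## 1. Introduction

When an environment keeps changing, a decision-maker must keep paying to find out which action is best. Min and Russo (2023) measure this burden by treating the sequence of optimal actions as a source to be compressed. With $k$ arms they prove per-period regret $O(\sqrt{k\bar H})$, where $\bar H$ is the entropy rate of that sequence, and they refine the bound using rate-distortion theory. Their lower bound covers one family of switching processes. They leave general information-theoretic lower bounds open.

Such a bound cannot hold in each environment separately, since an environment may announce tomorrow's best arm. We therefore fix the law of the action process and consider the hardest environment consistent with it. The resulting value is the best regret bound that uses only that law. Is it determined by the rate-distortion function? If not, is it determined by some finer coding or covering measure?

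**Contributions.** Theorem 1 places this value, for every process, between two functionals $\mathsf L$ and $\mathsf U$ of its rate-distortion function. The upper one is the Min–Russo bound. The lower one is, up to universal constants, the regret under full feedback.

Theorem 2, the main result, shows that a process and its own time reversal can lie at opposite ends of this range. Reversal preserves entropy, every rate-distortion function with additive distortion, the switching rate, and the information shared by past and future. It also preserves the covering numbers and Rademacher complexity of the support. No combination of these quantities characterizes bandit regret, even with two arms and even up to logarithmic factors.

Theorem 3 shows that this happens for every rate-distortion curve, so neither $\mathsf L$ nor $\mathsf U$ can be improved. Corollary 1 gives the same separation for adversarial bandits.

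### 1.1 An illustrative description

Divide time into long stages, and split each stage into $m$ interleaved lanes. In most periods the best arm is a *default*. In one random lane per stage, the best arm departs from the default according to a random codeword. The default pattern is a pseudorandom fingerprint of the lanes chosen in *earlier* stages.

Running forward, the environment can disclose the default while hiding the current lane. Every trial of another arm is then costly, and only one trial in $m$ falls in the right lane.

Running backward, the default is a fingerprint of the lanes *still to come*. If the environment discloses it, the learner knows where to explore later. If the environment conceals it, all arms look plausible and exploration is free. The main work is to show that no partial or gradual disclosure escapes this dilemma.

### 1.2 Literature review

The upper bounds of Min and Russo build on Russo and Van Roy (2016, 2022). Lower bounds through information ratios and decision-estimation coefficients (Lattimore, 2022; Foster et al., 2022) describe a reward and feedback structure, with a fixed action as benchmark. Chase, Ito and Mehalel (2025) find the tight rate for the hardest expert advice with a given number of experts. These results do not describe a given action process.

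With full feedback, regret against a class of sequences is a Rademacher average (Cesa-Bianchi et al., 1997), which ignores the order of time. The full-feedback part of Theorem 1 is a form of the majorizing measure theorem (Talagrand, 1987; Bednorz and Latała, 2014), whose rate-distortion formulation is due to Liu (2025). Our proof adapts the Bayesian interpolation of Zadik (2026) and the chaining of Asadi, Abbe and Verdú (2018). We claim no novelty for these methods.

With bandit feedback, Rakhlin and Sridharan (2016) and Foster and Krishnamurthy (2018) give upper bounds through Rademacher averages and covering numbers. Our result shows that measures of this kind cannot be tight for every class of sequences. Hiding a good policy behind noise-like rewards is an idea from model-selection lower bounds (Marinov and Zimmert, 2021). The fingerprint construction and its backward analysis are, to our knowledge, new.

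## 2. Problem Setup

We use the model of Min and Russo with arms $\mathbb Z_k$, $k\ge2$, and rewards in $[0,1]$. A latent process $\theta$ evolves independently of the actions. Playing $a$ in period $t$ yields the outcome $O_{t,a}=g(a,\theta_t,W_t)$, where $W$ is independent i.i.d. noise. The reward $R_{t,a}$ is a known function of $(a,O_{t,a})$. A policy knows all probability laws and chooses $A_t$ from the history $\mathcal F_{t-1}$ and private randomness. An environment has *full feedback* if $O_{t,a}$ does not depend on $a$.

An *environment for* a random action sequence $X$ is one in which $X$ is jointly distributed with $\theta$, the pair being independent of the noise and of the private randomness. Define

$$V_T(X)=\sup_{\text{environments for }X}\ \inf_\pi\ \frac1T\,\mathbb E\sum_{t=1}^T\big(R_{t,X_t}-R_{t,A_t}\big).$$

Here $X$ is a general benchmark, which Min and Russo call a satisficing sequence. Let $V_T^*(X)$ be the supremum over environments in which $X_t$ is the unique *optimal* arm given $\theta_t$. Let $V_T^{\rm full}(X)$ be the supremum over environments with full feedback. Both are at most $V_T(X)$. In our separations, hardness is proved for $V^*$ and easiness for $V$, so they hold under either reading.

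For stationary $X$, put $V=\limsup_T V_T$, $V^{\rm full}=\limsup_T V_T^{\rm full}$ and $V^*=\liminf_T V_T^*$. Restarting a policy every $T$ periods shows that $V$ bounds the optimal long-run regret rate in each environment. We write $\overleftarrow X$ for the time reversal of a finite or stationary sequence.

## 3. Information Theoretic Preliminaries

Logarithms are natural. The Hamming rate-distortion function of $X$ is

$$\mathcal R_T(D)=\min\Big\{\tfrac1T I(X_{1:T};\hat X_{1:T}):\ \tfrac1T\textstyle\sum_t\mathbb P(\hat X_t\ne X_t)\le D\Big\}.$$

For stationary $X$ it has a limit $\mathcal R(D)$ by subadditivity, and $\bar H=\mathcal R(0)$. For a nonincreasing $r:(0,1]\to[0,\infty)$ with $r(1)=0$, define

$$\mathsf L(r)=\int_0^1\min\Big\{1,\sqrt{r(D)/D}\Big\}\,dD,\qquad \mathsf U(r)=\inf_{0<D\le1}\Big\{D+\sqrt{k\,r(D)}\Big\}.$$

Then $u=\mathsf U(r)$ is at most $1$. If $u>0$, testing $D=u/2$ gives

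$$r(u/2)\ge u^2/(4k).\tag{1}$$

A subscript $t$ on $\mathbb E$, $\mathbb P$ or $I$ means conditioning on the realized history $\mathcal F_{t-1}$. *Thompson sampling for $X$* plays $a$ with probability $p_{t,a}=\mathbb P_t(X_t=a)$.

**Fact 1** (Min and Russo, 2023, Theorem 2, with information ratio at most $k/2$). *Let $\hat X$ be generated from $X$ using independent randomness. Thompson sampling for $\hat X$ has per-period regret at most $\sqrt{k\,I(X;\hat X)/(2T)}$ relative to $\hat X$. If $\hat X$ uses only two arms, $k$ may be replaced by $2$.*

We also use Pinsker's inequality and the chain rule. For discrete latent variables $U,U'$, under Thompson sampling,

$$\mathbb E_t\big(\mathbb E_t[R_{t,a}\mid U,U']-\mathbb E_t[R_{t,a}\mid U']\big)^2\le\tfrac12 I_t(U;O_{t,a}\mid U'),\tag{2}$$

$$\mathbb E\sum_{t,a}p_{t,a}\,I_t(U;O_{t,a}\mid U')=I(U;\mathcal F_T\mid U')\le H(U).\tag{3}$$

## 4. What Compression Says About Regret

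### 4.1 Bounds for every process

**Theorem 1.** *For every stationary $X$:*

*(a) $\ \mathsf L(\mathcal R)/34\le V^{\rm full}(X)\le 8\,\mathsf L(\mathcal R)$.*

*(b) $\ \mathsf L(\mathcal R)/34\le V(X)\le\mathsf U(\mathcal R)$.*

*(c) $\ V^*(X)\ge\frac12\min\{D,\sqrt{D\,\mathcal R(D)}\}$ for every $D\in(0,1]$.*

*The same bounds hold at each horizon $T$, with $\mathcal R_T$, without stationarity.*

The proof is in Appendix A.1. Integrating (c) shows that $V^*$ is also at least $\mathsf L(\mathcal R)$ up to a logarithmic factor.

Since reversal preserves $\mathcal R$, parts (b) and (c) together with (1) limit its effect:

$$V^*(\overleftarrow X)\ \ge\ \frac{\mathsf U(\mathcal R)^{3/2}}{\sqrt{32k}}\ \ge\ \frac{V(X)^{3/2}}{\sqrt{32k}}.\tag{4}$$

### 4.2 Main result

**Theorem 2.** *For all integers $k\ge2$ and $m\ge100$, there is a stationary ergodic process $X$, a function of a finite Markov chain, with*

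$$\bar H(X)\le\frac6{km^2},\qquad V^*(X)\ge\frac1{80m},\qquad V(\overleftarrow X)\le\frac5{m^{3/2}}.$$

Because $V^*\le\sqrt{k\bar H}$, the first two bounds give $k\bar H\asymp m^{-2}$. Thus, with universal constants,

$$V^*(X)\asymp(k\bar H)^{1/2},\qquad V(\overleftarrow X)\lesssim(k\bar H)^{3/4}.$$

By (4), the exponent $3/4$ is optimal for fixed $k$.

The hard environment is a stationary bandit with mean rewards in $\{0,\frac14,\frac12,1\}$ and no side observations. Reversing it preserves its variation budget, and also the environment-dependent rate-distortion function of Min and Russo. These quantities therefore do not determine regret either.

## 5. Proof of the Main Result

### 5.1 The construction

A *cell* is a pair $(j,o)$ consisting of a lane $j\in[m]$ and a nonzero offset $o\in\mathbb Z_k$. There are $K=m(k-1)$ cells. Set

$$\delta=\frac1{km^2},\qquad n=\frac2{\delta^2}.$$

Let $J=(J_1,\dots,J_n)$ denote a sequence of cells $J_i=(j_i,o_i)$. A *mask* is a function $f$ from strings of fewer than $n$ cells to $\mathbb Z_k$.

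Given a stage $i$, a lane $j$, a mask $f$ and an arm $a$, define two events concerning $J$:

$$B_a=\big\{j_i=j,\ a\in\{f(J_{<i}),\,f(J_{<i})+o_i\}\big\},\qquad E_a=B_a\cup\{f(J_{<i})=a\}.$$

For a distribution $w$ of $J$, put

$$\varphi_a(w)=\frac{w(B_a)}{\delta+w(E_a)},\qquad G_i(w,f)=\frac1m\sum_{j=1}^m\sum_a\varphi_a(w)\in[0,k].$$

The ratio $\varphi_a$ will control the price of information about the codeword. Since $B_a\subseteq E_a$,

$$|\varphi_a(w)-\varphi_a(w')|\le\delta^{-1}\big(|w(B_a)-w'(B_a)|+|w(E_a)-w'(E_a)|\big).\tag{5}$$

We need a short list of masks that behaves like a uniformly random one, and a code that looks like noise. Both lemmas are proved in Appendix A.2. Write $\mathbb E_f$ for the average over all masks.

**Lemma 1.** *There are masks $f_1,\dots,f_P$, with $P$ polynomial in $km$, such that for all $i$ and $w$,*

$$\frac1P\sum_{p=1}^PG_i(w,f_p)\le\mathbb E_fG_i(w,f)+\frac k{4m}.$$

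Extend this list periodically. Let $d$ be any multiple of $2P$ with $d\ge32m^2P\delta^{-2}\log K$, and put $\ell=Kd$.

**Lemma 2.** *There is a list of $8^d$ words in $\{0,1\}^\ell$ with two properties. Each word has at least $\ell/8$ ones. For each pattern on at most $d$ coordinates, the fraction of words showing it is at least half its probability under independent Bernoulli$(1/4)$ bits.*

Draw cells $J_1,\dots,J_n$ and words $Z^1,\dots,Z^n$ uniformly and independently. Label $N=n\ell m$ periods lexicographically by stage, row and lane, $(i,v,j)\in[n]\times[\ell]\times[m]$. Define the block $Y$ by

$$Y_{(i,v,j)}=f_v(J_{<i})+o_i\,\mathbf 1\{j=j_i\}\,Z^i_v\pmod k.$$

Its entropy satisfies

$$\frac{H(Y)}N\le\frac{\log K+d\log8}{mKd}\le\frac3{mK}\le\frac6{km^2}.\tag{6}$$

### 5.2 The forward direction is hard

**Proposition 1.** $V_N^*(Y)\ge1/(80m)$.

*Proof.* In period $(i,v,j)$, the default arm $f_v(J_{<i})$ pays exactly $1/2$. The arm $f_v(J_{<i})+o$ pays $Z_v^i$ if $(j,o)=J_i$, and an independent Bernoulli$(1/4)$ reward otherwise. Only the chosen reward is observed. The unique optimal arm is $Y_{(i,v,j)}$.

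Fix a stage $i$. Condition on all variables of earlier stages and on the policy's randomness. The default is now known, and $(J_i,Z^i)$ is still uniform. Call a play of offset $o$ in lane $j$ a *probe* of cell $(j,o)$. The policy is a deterministic decision tree in the answers to its probes.

Stop the transcript $\omega$ after $\ell/2$ probes or at the end of the stage. Let $P_0$ be its law when all answers are independent Bernoulli$(1/4)$. Call a cell *light* in $\omega$ if it receives at most $d$ probes. At least $K/2$ cells are light. For a light cell $c$, Lemma 2 gives

$$\mathbb P(\omega\mid J_i=c)\ge P_0(\omega)/2.$$

Suppose $J_i$ is light in $\omega$. If $\omega$ contains $\ell/2$ probes, at least $\ell/2-d$ went to wrong cells, each with mean gap at least $1/4$. Otherwise $\omega$ covers the whole stage. Then at least $\ell/8-d$ ones of $Z^i$ were missed, each with gap at least $1/2$. Since $d\le\ell/100$, the gaps sum to at least $\ell/20$ in both cases.

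Gaps are never negative, so the expected regret of the stage is at least

$$\sum_\omega\ \sum_{c\text{ light in }\omega}\frac1K\cdot\frac{P_0(\omega)}2\cdot\frac\ell{20}\ \ge\ \frac\ell{80}.$$

A stage has $m\ell$ periods. ∎

### 5.3 The backward direction is easy

**Proposition 2.** *In every environment for $X=\overleftarrow Y$, Thompson sampling for $X$ has per-period regret at most $5m^{-3/2}$. This remains true for any joint law of $(J,Z)$, and when rewards may depend on past actions.*

*Proof.* Adjoin $(J,Z)$ to the latent variables, drawing it from its conditional law given $X$ if necessary. Periods keep their labels and are visited in decreasing order, so stage $n$ comes first. Let $w_t$ be the posterior of $J$ before period $t$.

**Step 1: the price of information.** Fix a period $t$ with label $(i,v,j)$, and use the mask $f_v$ in $B_a$, $E_a$ and $\varphi_a$. Write $\bar R_a=\mathbb E_tR_{t,a}$. Write $\bar R_a(J)$ and $\bar R_a(J,Z)$ for the means conditioned further on these variables. By probability matching, the conditional regret is

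$$\sum_a\mathbb E_t\big[(\bar R_a(J,Z)-\bar R_a)\mathbf 1\{X_t=a\}\big]=\sum_a(c'_a+c''_a),$$

where $c'_a$ uses the difference $\bar R_a(J)-\bar R_a$ and $c''_a$ uses $\bar R_a(J,Z)-\bar R_a(J)$. Cauchy–Schwarz and (2) give

$$c'_a\le\sqrt{p_{t,a}I_t(J;O_{t,a})/2}.$$

On $\{j_i\ne j\}$, the arm $X_t$ is a function of $J$, so this event contributes nothing to $c''_a$. With $x_a=\mathbb P_t(X_t=a,\ j_i=j)$, we obtain

$$c''_a\le\min\Big\{x_a,\ \sqrt{x_aI_t(Z;O_{t,a}\mid J)/2}\Big\}.$$

Now $x_a\le w_t(B_a)$ and $p_{t,a}=x_a+w_t(E_a\setminus B_a)$. If $x_a>\delta$, then

$$\frac{x_a}{p_{t,a}}\le\frac{2x_a}{\delta+p_{t,a}}\le2\varphi_a(w_t).$$

Hence in all cases $c''_a\le\delta+\sqrt{\varphi_a(w_t)\,p_{t,a}I_t(Z;O_{t,a}\mid J)}$.

Sum over $t$ and $a$, and apply Cauchy–Schwarz and (3). The per-period regret is at most

$$\sqrt{\frac{kH(J)}{2N}}+k\delta+\sqrt{\frac{\Lambda H(Z)}N},\qquad\text{where}\quad\Lambda=\frac1N\,\mathbb E\sum_{t,a}\varphi_a(w_t).\tag{7}$$

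The trivial bound is $\Lambda\le k$. We show that $\Lambda\le3k/m$.

**Step 2: uncertainty about the default provides exploration.** Fix $w$ and $i$. Write $w(s)=w(J_{<i}=s)$ and $w(s,c)=w(J_{<i}=s,\,J_i=c)$. Put

$$S_{s,a}=\sum_{s'\ne s}w(s')\mathbf 1\{f(s')=a\}.$$

The atom $(s,c)$, with $c=(j,o)$, belongs to $B_a$ for one lane and two arms, namely $a=f(s)$ and $a=f(s)+o$. In either case $w(E_a)\ge w(s,c)+S_{s,a}$.

For a uniform mask, $f(s)$ is independent of $(S_{s,a})_a$, and the variables $S_{s,a}$ all have the same law. Therefore

$$\mathbb E_fG_i(w,f)\le\frac2m\,\mathbb E_f\sum_{s,c}\frac{w(s,c)}{\delta+w(s,c)+S_{s,0}}.$$

Replacing $w(s,c)$ by $w(s)$ in a denominator lowers that term by at most $\delta^{-2}w(s,c)(w(s)-w(s,c))$. These corrections sum to $\delta^{-2}(Q_{i-1}(w)-Q_i(w))$, where

$$Q_i(w)=\sum_zw(J_{\le i}=z)^2,\qquad Q_0=1.$$

After the replacement, independence gives

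$$\mathbb E_f\sum_s\frac{w(s)}{\delta+w(s)+S_{s,0}}=k\,\mathbb E_f\frac{\sum_sw(s)\mathbf 1\{f(s)=0\}}{\delta+\sum_sw(s)\mathbf 1\{f(s)=0\}}\le k.$$

Combining this with Lemma 1,

$$\frac1P\sum_pG_i(w,f_p)\le\frac{9k}{4m}+\frac2{m\delta^2}\big(Q_{i-1}(w)-Q_i(w)\big).\tag{8}$$

The last term is large only when $J_{<i}$ is fairly well known and $J_i$ is not.

**Step 3: the direction of time.** Divide each stage into $\ell/P$ cycles of $P$ rows. Each cycle contains every pair of a mask index and a lane exactly once. Let $w^{i,b}$ be the posterior at the start of cycle $b$ of stage $i$.

The posterior is a martingale, $Q_{i-1}$ is convex, and *stage $i-1$ comes after stage $i$*. Thus, for $i\ge2$,

$$\mathbb E\,Q_{i-1}(w^{i,b})\le\mathbb E\,Q_{i-1}(w^{i-1,b}).$$

For each $b$, the corrections therefore telescope:

$$\sum_{i=1}^n\mathbb E\big[Q_{i-1}(w^{i,b})-Q_i(w^{i,b})\big]\le1.$$

This is the only use of the order of the stages. If each $w_t$ in $\Lambda$ were replaced by the posterior at the start of its cycle, (8) would bound the result by

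$$\frac{9k}{4m}+\frac2{mn\delta^2}=\frac{9k}{4m}+\frac1m\le\frac{11k}{4m}.$$

**Step 4: movement within a cycle.** The expected KL divergence of $w_t$ from the posterior at the start of its cycle is at most the information about $J$ gained in that cycle. These gains sum to at most $n\log K$ over $n\ell/P$ cycles. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{P\log K/(2\ell)}$.

By (5) and the choice of $d$, the replacement changes $\Lambda$ by at most

$$\frac{2k}\delta\sqrt{\frac{P\log K}{2\ell}}\le\frac k{4m}.$$

So $\Lambda\le3k/m$. The first two terms of (7) are each at most $0.1\,m^{-3/2}$. As in (6), $H(Z)/N\le6/(km^2)$, so the third is at most $\sqrt{18}\,m^{-3/2}$.

The argument used only the ranges of $J$ and $Z$, and the conditional independence of $A_t$ from $(J,Z,(O_{t,a})_a)$ given $\mathcal F_{t-1}$. This proves the last assertion. ∎

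### 5.4 Passing to a stationary process

**Lemma 3.** *Given a random block $Y$ of length $N$, concatenate independent copies and start at a uniform position in the first one. The resulting process $X$ is stationary and ergodic, and is a function of a finite Markov chain. Its reversal is obtained in the same way from $\overleftarrow Y$. Its entropy rate is $H(Y)/N$, its rate-distortion function is that of $Y$, and*

$$V^*(X)\ge V_N^*(Y),\qquad V(X)\le V_N(Y).$$

The proof is in Appendix A.3. Theorem 2 follows from Lemma 3, (6), and Propositions 1 and 2. ∎

## 6. Extension 1: Every Rate-Distortion Curve

**Theorem 3.** *Let $r:(0,1]\to[0,\infty)$ be nonincreasing and not identically zero, with $r(1)=0$, and let $\varepsilon>0$. There is a stationary ergodic $X$ whose rate-distortion function satisfies*

$$\mathcal R(D)\le r(D)+\varepsilon,\qquad\mathcal R(D/32)\ge\tfrac1{32}\min\{D,r(D)\}\qquad(0<D\le1),\tag{9}$$

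*and for which*

$$V^*(X)\ge\mathsf U(r)/20000,\qquad V(\overleftarrow X)\le\sqrt k\,\mathsf L(r).$$

*There is also a process satisfying (9) with $V\le\mathsf L(r)$.*

The proof is in Appendix A.4. If $\varepsilon\le\mathsf U(r)^2/k$, then (9) gives $\mathsf U(\mathcal R)\le2\mathsf U(r)$ and $\mathsf L(\mathcal R)\ge\mathsf L(r)/32$. Both bounds in Theorem 1(b) are therefore attained up to universal constants, for every $k$ and every curve. With two arms, one process attains both:

$$V^*(X)\asymp\mathsf U(\mathcal R),\qquad V(\overleftarrow X)\asymp\mathsf L(\mathcal R)\asymp V^{\rm full}(X).$$

## 7. Extension 2: Adversarial Nonstationarity

For a class $\mathcal X\subseteq\mathbb Z_k^T$, the minimax regret is

$$\inf_\pi\ \sup_{\rm adversary}\ \max_{x\in\mathcal X}\ \mathbb E\sum_t(R_{t,x_t}-R_{t,A_t}).$$

**Corollary 1.** *There is $c>0$ such that, for infinitely many $T$, some class $\mathcal X\subseteq\{0,1\}^T$ has the following property. Its minimax bandit regret against oblivious adversaries is at least $T^c$ times that of the reversed class against adaptive adversaries.*

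*Proof.* Take $k=2$ and the smallest admissible $d$, so that $T=N$ is polynomial in $m$. Let $\mathcal X$ be the support of $Y$. Proposition 1 gives the lower bound $T/(80m)$.

For the reversed class, randomized rounding reduces the problem to binary rewards. The game is then finite, with the adversary choosing a comparator and a map from past actions to reward vectors. By Proposition 2, every mixed strategy of the adversary has a reply with regret at most $5Tm^{-3/2}$. Von Neumann's minimax theorem gives one policy with this guarantee. The ratio is at least $\sqrt m/400$. ∎

## 8. Conclusion and Open Questions

Rate-distortion theory determines worst-case regret under full feedback. Under bandit feedback it determines only the interval from $\mathsf L$ to $\mathsf U$, and reversing time can move a two-armed process across that whole interval. Any characterization of bandit regret must therefore depend on the order of the periods.

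We do not supply such a characterization. The quantity $\Lambda$ in (7) is one candidate ingredient. Our processes are also designed for the proof, and it would be useful to know which natural classes of processes have comparable regret in both directions. Finally, for large $k$, a factor $\sqrt k$ remains between (4) and Theorem 2.

## References

- Asadi, Abbe and Verdú (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.
- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bednorz and Latała (2014). On the boundedness of Bernoulli processes. *Ann. of Math.*
- Cesa-Bianchi, Freund, Haussler, Helmbold, Schapire and Warmuth (1997). How to use expert advice. *J. ACM*.
- Chase, Ito and Mehalel (2025). A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.
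- Foster and Krishnamurthy (2018). Contextual bandits with surrogate losses. *NeurIPS*.
- Foster, Rakhlin, Sekhari and Sridharan (2022). On the complexity of adversarial decision making. arXiv:2206.13063.
- Lattimore (2022). Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997.
- Liu (2025). Simple and sharp generalization bounds via lifting. Preprint.
- Marinov and Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
- Min and Russo (2023). An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.
- Rakhlin and Sridharan (2016). BISTRO: an efficient relaxation-based method for contextual bandits. *ICML*.
- Russo and Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Russo and Van Roy (2022). Satisficing in time-sensitive bandit learning. *Math. Oper. Res.*
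- Talagrand (1987). Regularity of Gaussian processes. *Acta Math.*
- Zadik (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We work at a fixed horizon and write $\mathcal R$ for $\mathcal R_T$. The stationary statements follow by pointwise and dominated convergence.

**Part (b).** Apply Fact 1 to a description of $X$ with distortion $D$. Following that description instead of $X$ loses at most $D$ per period, which gives the upper bound. The lower bound follows from (a).

**Part (c).** Let rewards be Bernoulli, with mean $1/2$ for $X_t$ and $1/2-\gamma$ for the other arms, where $0<\gamma\le1/2$. For any $\rho>V_T^*$, some policy plays $A_t\ne X_t$ in an expected fraction at most $\rho/\gamma$ of the periods.

The reward in such a period has KL divergence at most $4\gamma^2$ from a fair coin, and the other rewards are fair coins. By the chain rule, $I(X;\mathcal F_T)\le4\gamma\rho T$. The actions form a description of $X$, so $\mathcal R(\rho/\gamma)\le4\gamma\rho$. Either $\rho\ge D/2$, or we may take $\gamma=\rho/D$ and obtain $\rho\ge\frac12\sqrt{D\mathcal R(D)}$.

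**Part (a), upper bound.** With $\xi_{t,a}=R_{t,a}-\mathbb E_tR_{t,a}$, the cumulative regret of Thompson sampling is $\mathbb E\sum_t\xi_{t,X_t}$. Let $X^q$ be optimal descriptions at distortions $D_q=4^{-q}$, conditionally independent given $X$, with $X^0$ constant. Then $\mathbb E\xi_{t,X_t^0}=0$.

The pair $(X^q,X^{q-1})$ differs in at most $5D_qT$ periods on average. Its mutual information with $\mathcal F_T$ is at most $2T\mathcal R(D_q)$. Under full feedback, Pinsker's inequality bounds the conditional means of all the $\xi_{t,a}$ through the same outcome. Cauchy–Schwarz and the chain rule then give

$$\frac1T\,\mathbb E\sum_t\big(\xi_{t,X_t^q}-\xi_{t,X_t^{q-1}}\big)\le\sqrt{20D_q\mathcal R(D_q)}.$$

Let $M$ be the last index with $\mathcal R(D_M)\le D_M$. If there is no last index, then $\mathcal R\equiv0$ and $X$ is deterministic. Otherwise the per-period regret is at most

$$2D_M+\sum_{q=1}^M\sqrt{20D_q\mathcal R(D_q)}.$$

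The $q$th summand is at most $6$ times the part of the integral $\mathsf L$ over $[D_{q+1},D_q]$. The integrand equals $1$ on $(0,D_{M+1}]$, and $2D_M=8D_{M+1}$. This proves the bound.

**Part (a), lower bound.** Encode $X$ as $\sigma\in\{\pm1\}^{kT}$, with $\sigma_{t,a}=1$ exactly when $X_t=a$. Couple $\sigma$ to a uniform sign vector $\zeta$ so as to minimize the expected Hamming distance $\Delta$. Use the rewards $(1+\zeta_{t,a})/2$. Every policy earns $T/2$, so the cumulative regret is

$$\tfrac14\mathbb E\langle\sigma,\zeta\rangle=(kT-2\Delta)/4.$$

By Kantorovich duality, $\Delta=\mathbb E\psi(\sigma)-\mathbb E\psi(\zeta)$ for some $\psi$ that is $1$-Lipschitz in Hamming distance.

Let $\zeta^\gamma$ have independent signs with means $\gamma\sigma_i$, given $\sigma$. Put

$$\mu_i=\mathbb E[\sigma_i\mid\zeta^\gamma_{-i}],\qquad e(\gamma)=\frac1{2T}\sum_i\mathbb E(1-|\mu_i|).$$

This is the Bayes error per period in guessing each sign from the other noisy signs. It is nonincreasing in $\gamma$ and at most $1$. The discrete derivative of $\psi$ in coordinate $i$ lies in $[-1,1]$ and depends only on the other coordinates. Hence

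$$\frac d{d\gamma}\mathbb E\psi(\zeta^\gamma)\le\frac12\sum_i\mathbb E|\mu_i|=\frac{kT}2-Te(\gamma).$$

Integrating gives $V_T^{\rm full}\ge\frac12\int_0^1e$.

Let $\iota(\gamma)=I(\sigma;\zeta^\gamma)/T$. The guesses give a description of $X$, so $\mathcal R(e(\gamma))\le\iota(\gamma)$. Differentiate one channel at a time, using $I(\sigma;\zeta^\gamma)=I(\sigma;\zeta^\gamma_{-i})+I(\sigma_i;\zeta_i^\gamma\mid\zeta^\gamma_{-i})$. For $\gamma\le1/2$,

$$\iota'(\gamma)=\frac1T\sum_i\mathbb E\big[\operatorname{artanh}\gamma-\mu_i\operatorname{artanh}(\gamma\mu_i)\big]\le6\gamma e(\gamma),$$

because $x\mapsto x\operatorname{artanh}(\gamma x)$ has derivative at most $3\gamma$ on $[0,1]$.

For $q\ge1$, put $e_q=e(2^{-q})$ and $a_q=2^{-q}e_q$. Then $\iota(2^{-q})\le9\sum_{p>q}2^{-p}a_p$ and $\sum_qa_q\le2\int_0^1e$. Also $\mathcal R$ vanishes beyond $\lim_qe_q$. Split the integral $\mathsf L$ at the points $e_q$ and apply Cauchy–Schwarz:

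$$\mathsf L(\mathcal R)\le e_1+2\sum_{q\ge1}\sqrt{e_{q+1}\,\iota(2^{-q})}\le2a_1+6\sum_{q\ge2}\Big(a_q\sum_{p\ge q}2^{q-p}a_p\Big)^{1/2}\le6\sqrt2\sum_qa_q\le17\int_0^1e.$$

This completes the proof. ∎

### A.2 Proofs of Lemmas 1 and 2

**Lemma 1.** We use Maurey's sampling argument. Put $q=(16m/\delta)^2$, and let $P$ be the least integer exceeding $32m^2(\log n+nq\log K)$. Draw $P$ masks uniformly and independently. There are at most $K^{nq}$ empirical distributions of $q$ values of $J$. By Hoeffding's inequality and a union bound, some draw satisfies the claim with error $k/(8m)$ for all of them and all $i$.

For general $w$, let $\hat w$ be the empirical distribution of $q$ independent samples. Every event $E$ has $\mathbb E|\hat w(E)-w(E)|\le1/(2\sqrt q)$. By (5), $\mathbb E|G_i(\hat w,f)-G_i(w,f)|\le k/(16m)$ for every $f$. Averaging the inequality for $\hat w$ proves it for $w$, with error $k/(4m)$. ∎

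**Lemma 2.** Draw all bits independently from Bernoulli$(1/4)$. By Chernoff's bound, some word has fewer than $\ell/8$ ones with probability at most $8^de^{-\ell/32}\le e^{-d}$.

Each pattern on at most $d$ coordinates has expected count at least $2^d$. Its count falls below half its mean with probability at most $e^{-2^d/8}$. There are at most $3^\ell$ patterns. Since $d\ge K\ge100$, the total failure probability is below one. ∎

### A.3 Proof of Lemma 3

The current block and the position within it form a stationary irreducible Markov chain. Reversal reverses each block and keeps the starting position $S$ uniform.

Revealing $S$ changes entropy and mutual information by at most $\log N$. Given $S$, the blocks are independent. Describing them separately bounds the rate-distortion function from above. Superadditivity of information over independent blocks, with convexity and continuity in $D$, gives the matching lower bound. The entropy rate follows in the same way.

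To bound $V^*$, concatenate independent copies of an environment for $Y$ and reveal $S$. Earlier blocks carry no information about the current one, and incomplete blocks have nonnegative regret.

To bound $V$, fix an environment and split time into epochs of $\lfloor\sqrt T\rfloor$ periods. For each $s\in[N]$, define a policy $\pi^s$ within an epoch as follows. In every complete block of alignment $s$, it ignores earlier observations and plays nearly optimally for that block's environment conditioned on $S=s$. Elsewhere it plays arbitrarily. The policy $\pi^S$ has per-period regret at most $V_N(Y)+o(1)$.

Choose $s$ in each epoch by Exp3. Its expected regret over $b$ rounds of any fixed $[0,1]$ reward table with $N$ arms is $O(\sqrt{bN\log N})$ (Auer et al., 2002). Actions do not affect the environment. Conditioning on the environment, the noise and the seeds of the policies $\pi^s$ therefore fixes the table of average epoch rewards. The additional loss relative to $\pi^S$ is $o(T)$. ∎

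### A.4 Proof of Theorem 3

**Construction.** Put $u=\mathsf U(r)>0$ and $m=\lceil100/u\rceil\le101/u$. By (1), $r(1/m)\ge2500/(km^2)$.

Let $D_q=2^{-q}$, and let $M\ge1$ be the first index with $r(D_M)\ge D_M$. For $1\le q\le M$, let $s_q$ be $\min\{r(D_q),D_M\}$ rounded down to a power of two, with zero left unchanged. Set $s_0=0$.

Take the block $Y$ of Section 5, with $d$ chosen so that $H(J)\le\varepsilon N$ and every $s_qN$ is an integer. Append an independent block of length $N$, built as follows. For each $q$ with $s_q>s_{q-1}$, include a segment of $s_qN$ independent fair bits, each repeated $D_q/s_q$ times. Fill the remaining periods with zeros. Segment $q$ has length $D_qN$, and the segments up to $q$ contain between $s_qN$ and $2s_qN$ bits. By Lemma 3, it suffices to analyze this block of length $2N$.

**Regret.** In the forward direction, use Proposition 1 on $Y$, and afterwards pay $1$ for the benchmark arm and $0$ for the others. The per-period regret is at least $1/(160m)\ge u/20000$.

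In the backward direction, restart the policy on each piece. Proposition 2 and Fact 1 bound the per-period regret by

$$\frac12\Big(5m^{-3/2}+\sum_{q\le M}\sqrt{D_qs_q}\Big)\le\frac{u^{3/2}}{400}+\mathsf L(r).$$

The last step uses $s_q\le\min\{D_q,r(D_q)\}$ and compares each term with the integral over $[D_{q+1},D_q]$. By (1), $\mathsf L(r)\ge u^{3/2}/\sqrt{8k}$. The total is therefore at most $\sqrt k\,\mathsf L(r)$.

**Upper bound in (9).** Describe exactly the segments with $D_q\ge D$, and guess zero on the others. This costs at most $(2\log2)\,r(D)N$ nats and makes at most $DN$ expected errors.

If $D\ge1/m$, describe $Y$ by its default pattern. This costs at most $\varepsilon N$ nats and makes at most $DN$ errors. Otherwise describe $Y$ exactly, at a cost of at most $6N/(km^2)\le r(D)N/400$. Dividing by $2N$ gives the bound.

**Lower bound in (9).** Assume $r(D)>0$. Choose $p\ge1$ with $D_p\le D\le2D_p$, and put $q=\min\{p,M\}$. If $p\ge M$, then $s_q=D_M\ge D/2$. If $p<M$, then $r(D_p)<2D_M$, so $s_q\ge r(D)/4$. In both cases $s_q\ge\frac14\min\{D,r(D)\}$.

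A description with distortion $D/32$ makes at most $ND_q/8$ expected errors. Every bit in the segments up to $q$ is repeated at least $D_q/s_q$ times. Reading a random copy of each bit from the description therefore gets an expected fraction at most $1/8$ of them wrong.

By the binary Fano inequality, the description carries at least $s_qN(\log2-h_2(1/8))\ge s_qN/4$ nats, where $h_2$ is the binary entropy. Dividing by $2N$ proves the bound.

Finally, replacing $Y$ by zeros preserves both bounds in (9) and gives $V\le\mathsf L(r)$. ∎
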